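\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[centering]{geometry}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{thrm}{Theorem}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\begin{document}
\title[Global sensitivity and turnpike analysis]{Global sensitivity and turnpike analysis for boundary control of quasilinear heat equations with large nonlinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tracking problems for the heat equation with conductivity $\kappa_0+c|x|^p$, $p>0$, and unconstrained Neumann boundary control on Lipschitz domains of any dimension. The porous medium equation $\kappa_0=0$ is included. Let the data be bounded and let the spatial mean of the reference, which may depend on time, have a positive lower bound. For $c$ above a threshold that depends on these bounds but not on the horizon, we prove that every global minimizer has an exponential turnpike property. After an initial phase, perturbations within this class of data decay exponentially in time, even if they are large. Every rate below an explicit constant is attained for large $c$, and no rate above it holds uniformly in $c$. For fixed $c$, the results apply to all sufficiently large multiples of such a reference. No second-order condition is assumed. The condition on the mean cannot be dropped: for a rod controlled at one end and any nonzero static reference with mean zero, the steady-state turnpike property fails for all large $c$.
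\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the long-time behavior of the global minimizers of
\begin{equation}\label{intro}
\begin{gathered}
\min\ \frac12\int_0^T\|x-x_d\|^2_{L_2(\Omega)}+\alpha\|u\|^2_{L_2(\Gamma)}\,dt,\\
x'-\nabla\cdot(\kappa(x)\nabla x)=d\ \text{ in }\Omega,\qquad
\kappa(x)\frac{\partial x}{\partial\nu}=\chi_\Gamma u\ \text{ on }\partial\Omega,\qquad x(0)=x_0,
\end{gathered}
\end{equation}
where $\kappa(x)=\kappa_0+c|x|^p$. We ask whether a change of the data at one time affects the solution at other times only by an exponentially small amount. In Model Predictive Control (MPC), this is what justifies a rough treatment of the far future. It also leads to the turnpike property, i.e., optimal solutions stay close to one distinguished trajectory except near the two ends of the horizon.

For linear quadratic problems both properties follow from stabilizability and detectability \cite{GSS19,GSS20,PZ13}. Gr\"une, Schaller and Schiela \cite{GSS21} transferred them to semilinear parabolic equations with distributed control by an implicit function theorem in scaled spaces. Their result is local, and it requires the second derivative $L_{xx}$ of the Lagrange function to be nonnegative. They also solved \eqref{intro} numerically for $\kappa(x)=0.1+cx^2$, see also \cite{GSS22}. They observed a turnpike even for very large $c$ and left its analysis open. Indeed, for their reference and large $c$ the function $L_{xx}$ is negative on most of the domain, cf.\ Section~\ref{sec:ex}.

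We briefly review further related work. Local nonlinear turnpike theorems were given in \cite{PZ16,TZZ18}, and local sensitivity results in discrete time under second-order conditions in \cite{NA20,SZ21}. Exponential estimates for global minimizers with large initial data are known for semilinear heat equations with small references \cite{Pighin}, for references that are steady states \cite{EGPZ}, and for the viscous Burgers equation with small periodic references \cite{TZZ26}. Turnpike estimates that are uniform in singular limits of linear equations were proved in \cite{HZ}, and \cite{survey} is a recent survey. Optimality conditions for quasilinear equations on a fixed horizon can be found in \cite{BN18,CC18}. We are not aware of an exponential turnpike or sensitivity theorem for \eqref{intro}, or for the porous medium equation.

We prove such theorems for large $c$. They are stated in terms of the scalar linear quadratic problem obtained by replacing the state in \eqref{intro} by its spatial mean. Denote its optimal state by $m$ and set
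\[
\mu_0:=\sqrt{|\Gamma|/(\alpha|\Omega|)}.
\]
Suppose that the data are bounded and that $m$ meets zero only transversally. Let $\mu<\mu_0$. If $c$ exceeds $\kappa_0$ and a threshold that depends on $\mu$ and on the constants in these assumptions, but not on $T$, then the following holds.
\begin{enumerate}[i)]
\item All global minimizers are uniformly close to the solution of the scalar problem, except for an initial layer in the state (Theorem~\ref{thm:loc}).
\item Consider two such sets of data, not necessarily close to each other. On time intervals where both scalar solutions stay above a positive level, the influence of the difference of the data on the minimizers decays with rate $\mu$ (Theorem~\ref{thm:main}). The interval may start at $t=0$ if the initial states are nearly constant in space.
\item If $d=0$ and the mean of $x_d$ has a positive lower bound, all global minimizers satisfy a turnpike estimate with rate $\mu$ (Corollary~\ref{cor:tp}). The initial state may be rough, vanish or change sign.
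\end{enumerate}
Increasing $c$ is equivalent to increasing the amplitude of the data. Thus the usual smallness assumption on the reference is replaced by a largeness assumption. A large $c$ alone is not sufficient. For a rod controlled at one end, with $x_0=0$, $d=0$ and a static reference $x_d\ne0$, the steady-state turnpike property holds for all large $c$ if and only if the mean of $x_d$ is nonzero (Theorem~\ref{thm:rod}).

It is classical that strong diffusion drives solutions towards their mean \cite{AR81,CHS78}. For \eqref{intro} this produces a small error in the cost per unit of time. Such an error accumulates, so it says nothing about a minimizer at a given time when $T$ is large. Moreover, an $L_2$-control can drive the state to zero, where the diffusion is weak or absent and linearization is not available. We resolve this by truncating an arbitrary control around the scalar optimal feedback. The quadratic part of the cost then decreases by a multiple of the $L_1$-norm of what was removed. The remaining part increases by a smaller multiple, because two solutions approach each other quickly in $L_1$ as soon as \emph{one} of them stays away from zero. Hence regularity is needed only for the truncated competitor. The ingredients are the $L_1$- and $H^{-1}$-contraction properties of nonlinear diffusion \cite{Vazquez}, De Giorgi's iteration \cite{LSU} and Nash's interpolation argument \cite{Nash}. Truncation was used in \cite{CW23} to bound optimal controls of semilinear equations on a fixed horizon. The final perturbation argument in scaled norms follows the idea of \cite{GSS21}.

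Section~\ref{sec:set} fixes the setting. Section~\ref{sec:state} contains two estimates for the state equation, which we use in Section~\ref{sec:loc} to localize the minimizers. In Section~\ref{sec:ext} we derive the extremal equations. The main results are proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} treats the example of \cite{GSS21} and the rod.

\section{Setting and preliminaries}\label{sec:set}
Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected Lipschitz domain and let $\Gamma\subset\partial\Omega$ have positive surface measure (counting measure if $n=1$). We fix $\alpha,p>0$ and always assume $c\ge1$ and $0\le\kappa_0\le c$. Unless stated otherwise, constants depend only on $\Omega,\Gamma,\alpha,p$ and the parameters fixed at the beginning of the respective statement. In particular, they are independent of $T$, $c$ and $\kappa_0$.

We write $\|\cdot\|_q$ for the norm of $L_q(\Omega)$, $\|\cdot\|:=\|\cdot\|_2$, and $\|\cdot\|_\Gamma$ for the norm of $L_2(\Gamma)$. Let $V=H^1(\Omega)$ and fix $2<r<\infty$ with $V\hookrightarrow L_r(\Omega)$. By $\Delta\colon V\to V^*$ we denote the weak Neumann Laplacian, by $D(\Delta)$ its domain in $L_2(\Omega)$, and we set $\langle Bu,\psi\rangle=\int_\Gamma u\psi$. For $f\in V^*$ let
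\[
[f]:=\langle f,1\rangle/|\Omega|,\qquad f^\perp:=f-[f].
\]
On elements with mean zero we set $G:=(-\Delta)^{-1}$ and $|f|_*^2:=\langle f,Gf\rangle$. With
\[
\varphi(\xi):=k\xi+\frac{|\xi|^p\xi}{p+1},\qquad k:=\kappa_0/c\in[0,1],
\]
problem \eqref{intro} consists in minimizing $J(u):=\frac12\int_0^T\|x-x_d\|^2+\alpha\|u\|_\Gamma^2\,dt$ over $u\in L_2(0,T;L_2(\Gamma))$ subject to
\begin{equation}\label{state}
x'=c\Delta\varphi(x)+Bu+d,\qquad x(0)=x_0.
\end{equation}
The functions $x_d$ and $d$ are bounded and measurable.

We record three elementary facts. First, by homogeneity there is $\beta>0$ such that the secant slope of $\varphi$ satisfies
\begin{equation}\label{secant}
\int_0^1\varphi'(\zeta+\theta(\xi-\zeta))\,d\theta\ge\beta(|\xi|+|\zeta|)^p\ge\beta\max\{|\zeta|^p,|\xi-\zeta|^p\}.
\end{equation}
Second, let $y,W\in L_2(I;L_2(\Omega))$ and $f\in L_2(I;V^*)$ satisfy $[y]=0$ and $y'=c\Delta W+f^\perp$, which we read as $(Gy)'=-cW^\perp+Gf^\perp$. Then
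\begin{equation}\label{hminus}
\tfrac12\tfrac{d}{dt}|y|_*^2=-c\langle W,y\rangle+\langle f,Gy\rangle.
\end{equation}
Third, if $Y\ge0$ satisfies $Y'+C_1Y^\theta\le C_2$ on $[0,1]$ with $C_1>0$ and $\theta>1$, then $Y(1)$ is bounded in terms of $C_1,C_2,\theta$, independently of $Y(0)$.

\begin{prpstn}\label{prop:wp}
For $x_0\in L_{p+2}(\Omega)$, equation \eqref{state} has a unique solution $x\in H^1(0,T;V^*)\cap L_\infty(0,T;L_{p+2}(\Omega))$ with $\varphi(x)\in L_2(0,T;V)$, and $J$ has a global minimizer. Two solutions satisfy, for $t\le t'$,
\begin{equation}\label{contr}
\|(x-\tilde x)(t')\|_1\le\|(x-\tilde x)(t)\|_1+\int_t^{t'}\|u-\tilde u\|_{L_1(\Gamma)}+\|d-\tilde d\|_1 ,
\end{equation}
and the same holds for the positive parts of all differences. If $\psi$ is nondecreasing and Lipschitz, then $t\mapsto\int_\Omega\int_0^{x(t)}\psi(\varphi(\xi))\,d\xi\,d\omega$ is absolutely continuous with derivative $\langle x',\psi(\varphi(x))\rangle$.
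\end{prpstn}
\begin{proof}
This is the standard weak theory, cf.\ \cite{AL83,Vazquez} and, for the chain rule, \cite[Lemme 3.3]{Brezis}. We recall the arguments. Uniqueness follows from \eqref{hminus}. Testing with $\varphi(x)$ bounds solutions, and their implicit Euler approximations, in the stated spaces in terms of $\|x_0\|_{p+2}$ and $\|Bu+d\|_{L_2(0,T;V^*)}$. Along such a bounded sequence, a subsequence of $x_j$ converges in $C([0,T];V^*)$ and $\varphi(x_j)$ converges weakly in $L_2(0,T;V)$, so Minty's argument identifies the limit. This gives existence of solutions and, by weak lower semicontinuity, of minimizers. For the Euler scheme, \eqref{contr} is obtained by testing with Lipschitz approximations of $\operatorname{sign}_+(\varphi(x)-\varphi(\tilde x))$. It passes to the limit by weak lower semicontinuity.
\end{proof}

The mean of the state obeys the linear equation $[x]'=|\Omega|^{-1}\int_\Gamma u+[d]$. We split $J=J_0+J_1$ with
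\[
J_0(u):=\frac12\int_0^T|\Omega|\,[x-x_d]^2+\alpha\|u\|_\Gamma^2\,dt,\qquad J_1(u):=\frac12\int_0^T\|x^\perp-x_d^\perp\|^2\,dt .
\]
The functional $J_0$ is quadratic. Its minimizer is $u_0=\pi/\alpha$, which is constant on $\Gamma$, where
\begin{equation}\label{lumped}
m'=\mu_0^2\pi+[d],\qquad \pi'=m-[x_d],\qquad m(0)=[x_0],\quad\pi(T)=0 .
\end{equation}
The associated Riccati function $P(t):=\mu_0\tanh(\mu_0(T-t))$ satisfies
\begin{equation}\label{ricc}
P'=P^2-\mu_0^2,\qquad e^{-\int_t^{t'}P}=\frac{\cosh\mu_0(T-t')}{\cosh\mu_0(T-t)}\le2e^{-\mu_0(t'-t)}\quad(t\le t'\le T).
\end{equation}

\begin{lmm}\label{lem:ode}
If $a'=\mu_0^2w+f_1$ and $w'=a+f_2$ on $[t_1,t_3]$, then
\[
|a(t)|+|w(t)|\le C\Big(e^{-\mu_0(t-t_1)}|a(t_1)|+e^{-\mu_0(t_3-t)}|w(t_3)|+\int_{t_1}^{t_3}e^{-\mu_0|t-t'|}(|f_1|+|f_2|)\,dt'\Big).
\]
\end{lmm}
\begin{proof}
The functions $y_\pm=a\pm\mu_0w$ solve $y_\pm'=\pm\mu_0y_\pm+f_1\pm\mu_0f_2$. The particular solution with $y_+(t_3)=y_-(t_1)=0$ is bounded by the integral. The homogeneous solution with boundary values $a(t_1)=A_1$, $w(t_3)=A_3$ is given by
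\[
a(t)=\frac{A_1\cosh\mu_0(t_3-t)+\mu_0A_3\sinh\mu_0(t-t_1)}{\cosh\mu_0(t_3-t_1)},\qquad w=a'/\mu_0^2 .
\]
Adding the two gives the claim.
\end{proof}

\begin{dfntn}\label{def:adm}
Let $R,\gamma>0$. The data $(T,x_0,x_d,d)$ are \emph{$(R,\gamma)$-admissible} if $|x_0|,|x_d|,|d|\le R$ and if, on each subinterval of $[0,T]$ of length at most $\gamma$, one of the three inequalities $|m|\ge\gamma$, $m'\ge\gamma$, $m'\le-\gamma$ holds almost everywhere.
\end{dfntn}

For admissible data, Lemma~\ref{lem:ode} gives $|m|+|m'|+|u_0|\le CR$. Moreover, if $\|\hat m-m\|_{W^{1,\infty}(0,T)}\le\gamma/2$ and $0<\eta\le\gamma/2$, then
\begin{equation}\label{cold}
\big|\{t\in I:|\hat m(t)|<\eta\}\big|\le(1+1/\gamma)\,4\eta/\gamma\qquad\text{for all intervals $I$ with }|I|\le1 .
\end{equation}
Indeed, on an interval of length at most $\gamma$, either $|\hat m|\ge\gamma/2$ or $\hat m$ is monotone with $|\hat m'|\ge\gamma/2$. The main example of admissible data is the following.

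\begin{lmm}\label{lem:adm}
Let $R,\gamma_0>0$ and suppose that $d=0$, $|x_0|,|x_d|\le R$ and $[x_d]\ge\gamma_0$. Then $m\ge\min\{\gamma_0,[x_0]\}$. Moreover, there are $t_0\ge\gamma>0$ such that for $T\ge t_0+1$ the data are $(R,\gamma)$-admissible and $m\ge\gamma$ on $[t_0,T]$.
\end{lmm}
\begin{proof}
The function $g=m'+P(m-\gamma_0)$ satisfies $g'=Pg-\mu_0^2([x_d]-\gamma_0)$ and $g(T)=0$. Hence $g\ge0$, i.e., $m'\ge P(\gamma_0-m)$, and so $\gamma_0-m(t)\le(\gamma_0-[x_0])e^{-\int_0^tP}$. This proves the first claim and yields $t_0>0$ with $m\ge\gamma_0/2$ on $[t_0,T]$. If $m(t)<\gamma_0/2$, then $t\le T-1$ and $m'(t)\ge\frac{\gamma_0}2\mu_0\tanh\mu_0$. Since $|m'|\le CR$, on a sufficiently short interval either $m\ge\gamma_0/4$ or $m<\gamma_0/2$ holds throughout.
\end{proof}

\section{$T$-independent estimates for the state equation}\label{sec:state}
\subsection{Uniform flatness for bounded controls}
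We first show that bounded controls lead to nearly constant states. The state is allowed to vanish here.

\begin{lmm}\label{lem:flat}
For $R,h>0$ there are $S,c_0>0$ with the following property. If $c\ge c_0$ and $x$ solves \eqref{state} with $|x_0|,|u|,|d|,|[x]|\le R$, then
\[
\|x^\perp(t)\|_\infty\le h\quad\text{for }t\ge S/c,\qquad\|x^\perp(t)\|_\infty\le h+\|x_0^\perp\|_\infty\quad\text{for }t\ge0 .
\]
\end{lmm}
\begin{proof}
We use the fast time $\sigma=ct$, shifted so that the first estimate has to be shown at $\sigma=S$. The equation becomes $x'=\Delta\varphi(x)+f$, where $|\langle f,\psi\rangle|\le\frac Cc\|\psi\|_{W^{1,1}(\Omega)}$ by the trace theorem. Let $c\ge S\ge4$.

\emph{Step 1.} By \eqref{secant}, \eqref{hminus} and Young's inequality, $Y=|x^\perp|_*^2$ satisfies
\[
Y'+\beta\|x^\perp\|_{p+2}^{p+2}\le C/c .
\]
As $Y^{1+p/2}\le C\|x^\perp\|_{p+2}^{p+2}$, we get $Y(1)\le C$, and therefore
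\begin{equation}\label{univ}
\int_1^L\|x^\perp\|_{p+2}^{p+2}\,d\sigma\le C\qquad\text{for }1\le L\le c .
\end{equation}
This estimate uses only the bounds on $u$ and $d$.

\emph{Step 2.} For a level $l\in\mathbb R$ set
\[
A_l=\{x>l\},\qquad W_l=(\varphi(x)-\varphi(l))_+,\qquad E_l=\int_{A_l}\int_l^x\big(\varphi(\xi)-\varphi(l)\big)\,d\xi\,d\omega .
\]
By \eqref{secant} we have $W_l\ge\beta(x-l)_+^{p+1}$. Thus
\begin{equation}\label{Ebounds}
\frac\beta{p+2}\|(x-l)_+\|_{p+2}^{p+2}\le E_l\le\int_\Omega(x-l)_+W_l\le C\int_{A_l}(1+W_l^2).
\end{equation}
Testing the equation with $W_l$ gives
\begin{equation}\label{energy}
E_l'+\|\nabla W_l\|^2\le\tfrac Cc|A_l|^{1/2}\|W_l\|_V .
\end{equation}
By \eqref{univ} there is $\sigma_*\in[1,S-1]$ with $\|x^\perp(\sigma_*)\|_{p+2}^{p+2}\le C/S$. Let $l_0=[x(\sigma_*)]$, so that $|l_0-[x(S)]|\le CS/c$ and $|l_0|\le C$. Then $W_{l_0}\le C((x-l_0)_++(x-l_0)_+^{p+1})$. Together with \eqref{Ebounds} this yields
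\[
E_{l_0}(\sigma_*)\le CS^{-2/(p+2)},\qquad\|W_{l_0}\|_1\le C\big(E_{l_0}^{1/(p+2)}+E_{l_0}^{(p+1)/(p+2)}\big).
\]
Since $\|W\|_V\le C(\|\nabla W\|+\|W\|_1)$, inequality \eqref{energy} implies $E_{l_0}'+\frac12\|\nabla W_{l_0}\|^2\le\frac Cc(1+E_{l_0})$. By Gronwall's lemma on $[\sigma_*,S]$, the quantity
\[
U_0:=\sup_{[S-1,S]}E_{l_0}+\int_{S-1}^S\|W_{l_0}\|_V^2\,d\sigma
\]
is as small as we wish if first $S$ and then $c_0$ are chosen large.

\emph{Step 3.} Let $l_j=l_0+\frac h2(1-2^{-j})$ and $\sigma_j=S-\frac12-2^{-j-1}$. Define $U_j$ like $U_0$, with $l_j$ and $[\sigma_j,S]$ in place of $l_0$ and $[S-1,S]$. From \eqref{energy} we get $E_l'+\frac12\|W_l\|_V^2\le C\int_{A_l}(1+W_l^2)$. We integrate this from a starting time in $[\sigma_{j-1},\sigma_j]$, average over the starting time and use \eqref{Ebounds}. The result is
\[
U_j\le C2^j\int_{\sigma_{j-1}}^S\int_{A_{l_j}}(1+W_{l_j}^2).
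\]
On $A_{l_j}$ we have $x-l_{j-1}\ge h2^{-j-1}$. Hence there is $K=K(h)$ with $1+W_{l_j}^2\le K^jW_{l_{j-1}}^2$ on $A_{l_j}$ and $|A_{l_j}|\le K^jE_{l_{j-1}}$. Using $\int_AW^2\le C\|W\|_V^2|A|^{1-2/r}$ and enlarging $K$, we obtain
\[
U_j\le K^jU_{j-1}^{2-2/r}.
\]
As $2-2/r>1$, it follows that $U_j\to0$ if $U_0$ is small in terms of $K$. Thus $x(S)\le l_0+h/2\le[x(S)]+h$ for large $c$. The same argument for $-x$ proves the first estimate.

\emph{Step 4.} Let $x^+$ and $x^-$ be the solutions with the same $u,d$ whose initial values are the essential supremum and infimum of $x_0$. We continue them to $t<0$ as constants, with $u=d=0$. The first estimate, with $3R$ in place of $R$, applies to them at every $t\ge0$. Since $x^-\le x\le x^+$ and $|[x^\pm]-[x]|\le\|x_0^\perp\|_\infty$, the second estimate follows.
\end{proof}

\subsection{An $L_1$-estimate with only one regular trajectory}
The next result is the central tool. It imposes no condition on $x$ or $u$, and it is linear in the difference of the two trajectories.

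\begin{prpstn}\label{prop:mix}
For $R,\eta>0$ and $0<\varepsilon\le\frac1{10}$ there is $c_0$ such that the following holds for $c\ge c_0$. Let $\hat x$ solve \eqref{state} with control $\hat u$, where $|\hat x(0)|,|\hat u|,|d|,|[\hat x]|\le R$. Suppose that $\{t:|[\hat x(t)]|<\eta\}$ meets every unit interval in a set of measure at most $\varepsilon$. Let $x$ be any solution on $[t_0,T]\subset[0,T]$ with the same $d$ and a control $u$. Then $e=x-\hat x$ satisfies
\[
\int_{t_0}^T\|e^\perp\|_1\,dt\le20\varepsilon\Big(\|e(t_0)\|_1+\int_{t_0}^T\|u-\hat u\|_{L_1(\Gamma)}+|\Omega|\,|[e]|\,dt\Big).
\]
\end{prpstn}
\begin{proof}
The numbers $L\ge1$ and $h\le\eta/8$ are chosen below. Let $S$ be given by Lemma~\ref{lem:flat} and set $\tau=L/c$. We call $t\in[t_0,T]$ \emph{good} if $S/c\le t\le T-\tau$ and $|[\hat x(t)]|\ge\eta$, and \emph{bad} otherwise.

\emph{Step 1.} Let $t$ be good. Let $y$ be the solution on $[t,t+\tau]$ with control $\hat u$ and $y(t)=x(t)$. Set $g=y-\hat x$ and $N=\|e(t)\|_1$. We claim that
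\begin{equation}\label{claim}
\frac1\tau\int_t^{t+\tau}\|g^\perp\|_1\le\varepsilon N .
\end{equation}
By \eqref{contr} we have $\|g\|_1\le N$ and $\|g^\perp\|_1\le2N$, so we may assume $N>0$. The mean $[g]$ is constant and $|[g]|\le N/|\Omega|$. In fast time the interval becomes $[0,L]$, and $[0,1]$ contributes at most $2N/L$ to the average.

If $N\ge\eta|\Omega|/4$, we apply \eqref{univ} to $y$ and to $\hat x$. H\"older's inequality gives
\[
\frac1L\int_1^L\|g^\perp\|_1\,d\sigma\le CL^{-1/(p+2)}\le C'L^{-1/(p+2)}N .
\]

If $N<\eta|\Omega|/4$, then $|[g]|\le\eta/4$. For large $c$ the mean $[\hat x]$ varies by at most $\eta/8$ on $[t,t+\tau]$, and $\|\hat x^\perp\|_\infty\le h$. Hence $\hat x$ and $\hat x+[g]$ take values in a bounded interval at distance at least $\eta/2$ from zero. There $\varphi''$ is bounded, so $D=\varphi(\hat x+[g])-\varphi(\hat x)$ satisfies $\|D^\perp\|_\infty\le ChN$. We write
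\[
\varphi(y)-\varphi(\hat x)=\big(\varphi(\hat x+[g]+g^\perp)-\varphi(\hat x+[g])\big)+D .
\]
By \eqref{secant} and \eqref{hminus}, the functions $\zeta=g^\perp/N$ and $Y=|\zeta|_*^2$ satisfy
\[
Y'+\beta(\eta/2)^p\|\zeta\|^2\le Ch^2 .
\]
The embedding $L_{r/(r-1)}(\Omega)\hookrightarrow V^*$ and interpolation give $|\zeta|_*\le C\|\zeta\|_1^{1-2/r}\|\zeta\|^{2/r}$. Since $\|\zeta\|_1\le2$, this means $Y^{r/2}\le C\|\zeta\|^2$. As $r>2$, we conclude $Y(1)\le C$. Integrating the differential inequality over $[1,L]$ yields
\[
\frac1L\int_1^L\|g^\perp\|_1\,d\sigma\le C(L^{-1/2}+h)N .
\]
The constants do not depend on $L$ or $h$. Choosing $L$ large and $h$ small proves \eqref{claim}.

\emph{Step 2.} Extend $e$ by zero outside $[t_0,T]$. Let $M$ be the measure on $[t_0,T]$ with density $\|u-\hat u\|_{L_1(\Gamma)}$ and an atom of size $\|e(t_0)\|_1$ at $t_0$, and let $|M|$ be its mass. By \eqref{contr},
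\begin{equation}\label{mono}
\|e(t')\|_1\le\|e(t)\|_1+M((t,t'])\qquad\text{for all real }t<t' .
\end{equation}
Consequently
\[
\frac1\tau\int_t^{t+\tau}\|e^\perp\|_1\le2\|e(t)\|_1+2M((t,t+\tau])\qquad\text{for all }t\in\mathbb R .
\]
For good $t$ the first factor $2$ can be replaced by $\varepsilon$. This follows from \eqref{claim} and $\|x-y\|_1\le M((t,t+\tau])$. Integration over $t$ gives
\[
\int\|e^\perp\|_1\le\varepsilon\int\|e\|_1+2\int_{\rm bad}\|e\|_1+2\tau|M| .
\]
Let $c$ be so large that $(S+L)/c\le\varepsilon$. Then the bad times have measure at most $2\varepsilon$ in each interval $[j,j+1]$. On this interval, \eqref{mono} bounds $\|e\|_1$ by $\int_{j-1}^j\|e\|_1+M((j-1,j+1])$. Hence $\int_{\rm bad}\|e\|_1\le2\varepsilon(\int\|e\|_1+2|M|)$, and
\[
\int\|e^\perp\|_1\le5\varepsilon\int\|e\|_1+10\varepsilon|M| .
\]
We insert $\|e\|_1\le\|e^\perp\|_1+|\Omega|\,|[e]|$ and absorb the first term.
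\end{proof}

\section{A $T$-independent localization of all global minimizers}\label{sec:loc}
We can now compare an arbitrary minimizer with its truncation.

\begin{thrm}\label{thm:loc}
For $R,\gamma,\rho>0$ there is $c_0$ such that, for $c\ge c_0$ and $(R,\gamma)$-admissible data, every global minimizer $u$ with state $x$ satisfies
\[
\|u-u_0\|_{L_\infty((0,T)\times\Gamma)}+\|[x]-m\|_{W^{1,\infty}(0,T)}\le\rho .
\]
Moreover, $\|x^\perp(t)\|_\infty\le\rho$ for $t\ge\rho$, and $\|x^\perp(t)\|_\infty\le\rho+\|x_0^\perp\|_\infty$ for all $t$.
\end{thrm}
\begin{proof}
We may assume $\rho\le\min\{1,\gamma/2\}$. For any control $u$ set $v=u-u_0$, $a=[x]-m$ and
\[
z:=v+\frac{|\Omega|}{|\Gamma|}Pa .
\]
From $|\Omega|a'=\int_\Gamma v$ and \eqref{ricc} we obtain
\[
\alpha\|z\|_\Gamma^2=\alpha\|v\|_\Gamma^2+|\Omega|a^2+|\Omega|\mu_0^{-2}(Pa^2)' .
\]
As $a(0)=P(T)=0$ and $u_0$ minimizes the quadratic functional $J_0$, it follows that
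\begin{equation}\label{square}
J_0(u)=J_0(u_0)+\frac\alpha2\int_0^T\|z\|_\Gamma^2\,dt .
\end{equation}
Conversely, every $z\in L_2((0,T)\times\Gamma)$ determines a control through $a'=-Pa+|\Omega|^{-1}\int_\Gamma z$, $a(0)=0$. By \eqref{ricc} the linear map $z\mapsto(v,a)$ satisfies
\begin{equation}\label{zbound}
\|v\|_{L_q}+\|a\|_{W^{1,q}}\le C_1\|z\|_{L_q},\qquad q\in\{1,\infty\},
\end{equation}
with $C_1$ independent of $T$.

Now let $u$ be a global minimizer. Set $\theta=\rho/C_1$ and $\hat z=\max\{-\theta,\min\{\theta,z\}\}$, and let $\hat u$, $\hat x$ be the corresponding control and state. Pointwise we have $z^2-\hat z^2\ge2\theta|z-\hat z|$, so \eqref{square} gives
\begin{equation}\label{gain}
J_0(\hat u)-J_0(u)\le-\alpha\theta\|z-\hat z\|_{L_1}.
\end{equation}
By \eqref{zbound}, the pair $(\hat x,\hat u)$ satisfies the first estimate of the theorem. In particular, $\hat u$ and $[\hat x]$ are bounded, and Lemma~\ref{lem:flat} gives $|\hat x^\perp-x_d^\perp|\le4R+1$ for large $c$. For any $\varepsilon\le\frac1{10}$, estimate \eqref{cold} provides $\eta>0$ for which Proposition~\ref{prop:mix} applies to $\hat x$. Using convexity of the square, this proposition and \eqref{zbound}, we get for large $c$
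\[
J_1(\hat u)-J_1(u)\le\int_0^T\langle\hat x^\perp-x_d^\perp,\hat x^\perp-x^\perp\rangle\,dt\le C_2\varepsilon\|z-\hat z\|_{L_1},
\]
where $C_2$ is independent of $\varepsilon$. We choose $\varepsilon$ with $C_2\varepsilon<\alpha\theta$. Then \eqref{gain} and optimality force $z=\hat z$, i.e., $u=\hat u$. The estimates for $x^\perp$ follow from Lemma~\ref{lem:flat}.
\end{proof}

\section{The extremal equations in scaled spaces}\label{sec:ext}
Let $I$ be a compact interval with left endpoint $t_1$ and set $Q_t=(I\cap(t-1,t+1))\times\Omega$. A \emph{scaling function} is a Lipschitz function $s\colon I\to(0,\infty)$ with $|s'|\le\mu_0s$. We use the norms
\[
\|y\|_{s,q}:=\sup_{t\in I}s(t)\|y\|_{L_q(Q_t)},\qquad\|y\|_s:=\esssup_{t\in I}s(t)\|y(t)\| .
\]
In the second one, the inner norm is that of $L_2(\Omega)$, $L_2(\Gamma)$ or $\mathbb R$, as appropriate.

The Neumann heat semigroup is self-adjoint on $L_2(\Omega)$ and contractive on every $L_q(\Omega)$. By \cite{Lamberton} it has maximal regularity: for $1<q<\infty$, the solution of $Z'=\Delta Z+F$ with zero initial value satisfies
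\begin{equation}\label{maxreg}
\|\Delta Z\|_{L_q(I\times\Omega)}\le C_q\|F\|_{L_q(I\times\Omega)},
\end{equation}
with $C_q$ independent of $I$. Interpolation with the spectral gap in $L_2(\Omega)$ shows that the semigroup decays exponentially on functions in $L_q(\Omega)$ with mean zero. Hence $\|Z^\perp\|_q\le C\|\Delta Z\|_q$.

\begin{lmm}\label{lem:lin}
Let $2\le q<\infty$ and $0<b_-\le b_+$. There are $h_0,c_0,C>0$ such that the following holds for $c\ge c_0$. Let $b(t,\omega)=b_0(t)+b_1(t,\omega)$ be measurable with $b_-\le b_0\le b_+$ and $|b_1|\le h_0$. For $F\in L_2(I\times\Omega)$ and $Z_1\in V$, the problem
\[
Z'=cb\,\Delta Z+F,\qquad Z(t_1)=Z_1,
\]
has a unique solution in $H^1(I;L_2(\Omega))\cap L_2(I;D(\Delta))$. For every scaling function,
\begin{align}
c\|\Delta Z\|_{s,2}+\sqrt c\,\|\nabla Z\|_s&\le C\big(\|F\|_{s,2}+\sqrt c\,s(t_1)\|\nabla Z_1\|\big),\label{lin2}\\
c\|\Delta Z\|_{s,q}&\le C\big(\|F\|_{s,q}+c\,s(t_1)\|\Delta Z_1\|_q\big),\label{linq}
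\end{align}
the latter whenever its right-hand side is finite.
\end{lmm}
\begin{proof}
If $b_1=0$ and $Z_1=0$, the time change $d\sigma=cb_0\,dt$ and \eqref{maxreg} give
\begin{equation}\label{maxreg2}
c\|\Delta Z\|_{L_q(I\times\Omega)}\le C\|F\|_{L_q(I\times\Omega)} .
\end{equation}
For small $h_0$, a Neumann series in the term $cb_1\Delta Z$ yields existence, uniqueness and $L_q$-regularity in general.

Fix $\hat t\in I$ and let $\vartheta(t)=e^{-(\mu_0+1)|t-\hat t|}$. Then $s(\hat t)\vartheta(t_1)\le s(t_1)$, and summation over unit intervals gives $s(\hat t)\|\vartheta F\|_{L_q(I\times\Omega)}\le C\|F\|_{s,q}$. Thus it suffices to prove the estimates in global norms with weight $\vartheta$.

We may assume $b\ge b_-/2$. Testing with $-\vartheta^2\Delta Z$ gives
\[
\tfrac12\tfrac d{dt}\|\vartheta\nabla Z\|^2+\tfrac{cb_-}2\|\vartheta\Delta Z\|^2\le\|\vartheta F\|\|\vartheta\Delta Z\|+(\mu_0+1)\|\vartheta\nabla Z\|^2 .
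\]
Since $\|\nabla Z\|\le C\|\Delta Z\|$, the last term is absorbed for large $c$, and \eqref{lin2} follows.

For \eqref{linq} let first $Z_1=0$. We apply \eqref{maxreg2} to
\[
(\vartheta Z^\perp)'=cb_0\Delta(\vartheta Z^\perp)+\vartheta(cb_1\Delta Z+F)^\perp+\vartheta'Z^\perp .
\]
This gives $c\|\vartheta\Delta Z\|_{L_q}\le C\|\vartheta F\|_{L_q}+C(ch_0+1)\|\vartheta\Delta Z\|_{L_q}$, and the last term is absorbed. For general $Z_1$ we subtract $[Z_1]+e^{-\mu_0(t-t_1)}Z_1^\perp$ from $Z$. This changes $\|F\|_{s,q}$ by at most $Cc\,s(t_1)\|\Delta Z_1\|_q$.
\end{proof}

After reversing time, the lemma applies to the adjoint equation. It also covers the equation
\begin{equation}\label{linstate}
y'=c\Delta(by)+f,
\end{equation}
which is satisfied by differences of states. Indeed, \eqref{linstate} is equivalent to $[y]'=[f]$ and $y^\perp=-\Delta Z$, where $Z'=cb\Delta Z-cb_1[y]+Gf^\perp$. As $\|Gf^\perp\|_r\le C\|f\|_{V^*}$, estimate \eqref{linq} yields
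\begin{equation}\label{liny}
\|y^\perp\|_{s,r}\le C\Big(\|b_1\|_{L_\infty}\|[y]\|_s+\frac1c\esssup_Is\|f\|_{V^*}+s(t_1)\|y(t_1)\|_r\Big).
\end{equation}

We now derive optimality conditions on an interval where the state is positive. Later on, the state may pass through zero, and we do not know whether the cost of that part is differentiable. Proposition~\ref{prop:mix} allows us to replace it by a bounded source in the adjoint equation. From now on let $q$ be given by $\frac1q+\frac1r=\frac12$.

\begin{prpstn}\label{prop:foc}
For $R,\gamma>0$ there are $h_1,c_0,C>0$ such that the following holds for $c\ge c_0$. Let $(x,u)$ be a global minimizer for $(R,\gamma)$-admissible data, and suppose that $m\ge\gamma$ and $\|x^\perp\|_\infty\le h_1$ on $[t_1,t_2]$. If $t_2=T$, set $t_3=T$, and otherwise set $t_3=t_2-1$. Assume $t_3>t_1$. Then on $I=[t_1,t_3]$ there is $\lambda\in H^1(I;L_2(\Omega))\cap L_2(I;D(\Delta))$ with
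\begin{equation}\label{adj}
-\lambda'=c\varphi'(x)\Delta\lambda+x_d-x,\qquad\alpha u=\lambda|_\Gamma,
\end{equation}
and $\lambda(T)=0$ if $t_2=T$. For all $t\in I$,
\begin{equation}\label{adjb}
c\|\Delta\lambda\|_{L_q(Q_t)}+\sqrt c\,\|\nabla\lambda(t)\|+|[\lambda(t)]|\le C .
\end{equation}
\end{prpstn}
\begin{proof}
By Theorem~\ref{thm:loc} we may assume $\gamma/2\le x\le C$ on $[t_1,t_2]$. For small $h_1$, Lemma~\ref{lem:lin} applies there with $b=\varphi'(x)$ and $b_0=\varphi'([x])$.

Let $\psi\in L_\infty((t_1,t_3)\times\Gamma)$, extended by zero. If $t_2<T$, we require $\int_{t_1}^{t_3}\int_\Gamma\psi=0$. Let $x_\theta$ be the state for $u+\theta\psi$ and set $e=x_\theta-x$. For small $\theta>0$, Lemma~\ref{lem:flat} bounds $x_\theta$ independently of $\psi$, and $e\to0$ in $L_1$ by \eqref{contr}. Let $\xi$ solve $\xi'=c\Delta(b\xi)+B\psi$, $\xi(t_1)=0$, on $[t_1,t_2]$. The difference $\zeta=e/\theta-\xi$ has mean zero, vanishes at $t_1$ and solves
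\[
\zeta'=c\Delta\big(b_\theta\zeta+(b_\theta-b)\xi\big),
\]
where $b_\theta\ge\beta(\gamma/2)^p$ is the secant slope between $x$ and $x_\theta$. By \eqref{hminus} and dominated convergence, $\|\zeta\|_{L_2}\le C\|(b_\theta-b)\xi\|_{L_2}\to0$ on $(t_1,t_2)\times\Omega$. So the derivative of the cost on $[t_1,t_3]$ is
\[
\Lambda(\psi):=\int_{t_1}^{t_3}\langle x-x_d,\xi\rangle+\alpha\langle u,\psi\rangle_\Gamma\,dt .
\]
If $t_2=T$, optimality gives $\Lambda=0$.

If $t_2<T$, then after time $t_3$ the two controls agree and $[e]=0$. By Theorem~\ref{thm:loc} and \eqref{cold}, Proposition~\ref{prop:mix} applies with $\hat x=x$ and $\varepsilon=\frac1{10}$. It gives $\int_{t_2}^T\|e\|_1\le2\|e(t_0)\|_1$ for each $t_0\in[t_3,t_2]$. Averaging over $t_0$ and using the boundedness of both states, we see that the cost on $[t_3,T]$ changes by at most $C\int_{t_3}^{t_2}\|e\|_1$. Optimality, used for $\psi$ and $-\psi$, yields
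\[
|\Lambda(\psi)|\le C\|\xi\|_{L_1((t_3,t_2)\times\Omega)} .
\]
By the Hahn--Banach theorem there is $g$ on $(t_3,t_2)\times\Omega$ with $|g|\le C$ and $\Lambda(\psi)=\int_{t_3}^{t_2}\langle g,\xi\rangle\,dt$ for all such $\psi$.

In both cases set $g=x_d-x$ on $(t_1,t_3)$, and let $\lambda$ solve $-\lambda'=cb\Delta\lambda+g$ with $\lambda(t_2)=0$. Integration by parts gives
\[
\alpha\int_{t_1}^{t_3}\langle u,\psi\rangle_\Gamma\,dt=\int_{t_1}^{t_2}\langle g,\xi\rangle\,dt=\int_{t_1}^{t_3}\langle\lambda,\psi\rangle_\Gamma\,dt .
\]
Thus $\alpha u-\lambda|_\Gamma$ vanishes on $I$ if $t_2=T$. Otherwise it is a constant, which we add to $\lambda$. This proves \eqref{adj}. Lemma~\ref{lem:lin} with $s\equiv1$ bounds the first two terms in \eqref{adjb}. The third is then bounded because $\lambda|_\Gamma=\alpha u$ is.
\end{proof}

\section{Exponential sensitivity and turnpike results}\label{sec:main}
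We compare two problems with data $(T,x_0,x_d,d)$ and $(\tilde T,\tilde x_0,\tilde x_d,\tilde d)$ and write $\delta x=\tilde x-x$, and likewise for all other quantities. The differences $\delta x_d$ and $\delta d$ act as perturbations of the adjoint and the state equation. They correspond to $\varepsilon_1$ and $\varepsilon_2$ in \cite{GSS21}, but need not be small.

\begin{thrm}\label{thm:main}
Let $R,\gamma>0$ and $0<\mu<\mu_0$. There are $h,c_0,C>0$ such that the following holds for $c\ge c_0$. Let $(x,u)$ and $(\tilde x,\tilde u)$ be global minimizers for two $(R,\gamma)$-admissible sets of data. Let $0\le t_1<t_2\le\min\{T,\tilde T\}$ and assume:
\begin{enumerate}[i)]
\item $m\ge\gamma$ and $\tilde m\ge\gamma$ on $[t_1,t_2]$;
\item either $t_1\ge\gamma$, or $\|x_0^\perp\|_\infty\le h$ and $\|\tilde x_0^\perp\|_\infty\le h$.
\end{enumerate}
Then for almost every $t\in[t_1,t_2]$, with $Q_t$ taken relative to $[t_1,t_2]$,
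\begin{multline}\label{main}
\|\delta x(t)\|_1+\|\delta x\|_{L_2(Q_t)}+\|\delta u(t)\|_\Gamma\le C\Big(e^{-\mu(t-t_1)}\|\delta x(t_1)\|_\infty\\
+\esssup_{t'\in[t_1,t_2]}e^{-\mu|t-t'|}\big(\|\delta x_d(t')\|+\|\delta d(t')\|\big)+e^{-\mu(t_2-t)}\Big).
\end{multline}
If $t_2=T=\tilde T$, the last term can be omitted.
\end{thrm}
\begin{proof}
We choose $h\le\min\{\gamma/8,h_1/2\}$ at the end; the constants below are uniform for small $h$. By Theorem~\ref{thm:loc} with $\rho=h$, both states and controls are bounded, and on $[t_1,t_2]$
\begin{equation}\label{range}
\gamma/2\le x,\tilde x\le C,\qquad\|x^\perp\|_\infty,\|\tilde x^\perp\|_\infty\le2h .
\end{equation}
If $t_2=T=\tilde T$, let $t_3=t_2$. Otherwise \eqref{main} is trivial for $t\ge t_2-2$, so we assume $t<t_2-2$ and let $t_3=t_2-1$. Proposition~\ref{prop:foc} provides adjoints $\lambda,\tilde\lambda$ on $I=[t_1,t_3]$. We use the scaling function $s(t')=e^{-\mu|t-t'|}$ and denote the bracket in \eqref{main} by $D$, without its last term if $t_2=T=\tilde T$. By \eqref{adjb}, or by $\delta\lambda(T)=0$,
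\begin{equation}\label{term}
s(t_3)\big(|[\delta\lambda(t_3)]|+\sqrt c\,\|\nabla\delta\lambda(t_3)\|\big)\le CD .
\end{equation}
Set $a=[\delta x]$ and $w=[\delta\lambda]$, and consider the finite quantities
\[
X_1=\|a\|_s+\|w\|_s,\qquad X_2=\|\delta x^\perp\|_{s,r},\qquad X_3=c\|\Delta\delta\lambda\|_{s,2}+\sqrt c\,\|\nabla\delta\lambda\|_s .
\]
By \eqref{adj} and the trace theorem,
\begin{equation}\label{du}
\|\delta u\|_s\le C(X_1+c^{-1/2}X_3).
\end{equation}

\emph{The state.} The difference $\delta x$ solves \eqref{linstate} with $f=B\delta u+\delta d$, where $b$ is the secant slope of $\varphi$ between $x$ and $\tilde x$. Let $b_0$ be the secant slope between $[x]$ and $[\tilde x]$. As $\varphi$ is smooth on the range \eqref{range}, we have $|b-b_0|\le Ch$. Hence \eqref{liny} and \eqref{du} give
\begin{equation}\label{X2}
X_2\le C\big((h+c^{-1})X_1+c^{-1}X_3+D\big).
\end{equation}

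\emph{The adjoint.} We write $\varphi'(\tilde x)-\varphi'(x)=b_2\,\delta x$, where $|b_2|\le C$ and $|b_2^\perp|\le Ch$ by \eqref{range}. Then
\begin{equation}\label{dl}
-\delta\lambda'=c\varphi'(x)\Delta\delta\lambda+b_2\,\delta x\,c\Delta\tilde\lambda+\delta x_d-\delta x .
\end{equation}
H\"older's inequality and \eqref{adjb} give $\|b_2\,\delta x\,c\Delta\tilde\lambda\|_{s,2}\le C\|\delta x\|_{s,r}$. Thus \eqref{lin2} and \eqref{term} yield
\begin{equation}\label{X3}
X_3\le C(X_1+X_2+D).
\end{equation}

\emph{The means.} We take means in the state equation and in \eqref{dl}. Since Neumann Laplacians have mean zero, we obtain $a'=\mu_0^2w+f_1$ and $w'=a+f_2$ with
\begin{align*}
f_1&=\frac1{\alpha|\Omega|}\int_\Gamma\delta\lambda^\perp+[\delta d],\\
f_2&=-\big[\varphi'(x)^\perp\,c\Delta\delta\lambda\big]-\big[(b_2\,\delta x)^\perp\,c\Delta\tilde\lambda\big]-[\delta x_d].
\end{align*}
Here $|\varphi'(x)^\perp|\le Ch$ and $\|(b_2\,\delta x)^\perp\|\le C(h|a|+\|\delta x^\perp\|)$. Using \eqref{adjb} again, we find for every $\hat t\in I$
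\[
s(\hat t)\int_{I\cap(\hat t-1,\hat t+1)}|f_1|+|f_2|\le C\big(hX_1+X_2+(h+c^{-1/2})X_3+D\big).
\]
Because $\mu<\mu_0$, Lemma~\ref{lem:ode} and \eqref{term} imply
\begin{equation}\label{X1}
X_1\le C\big(hX_1+X_2+(h+c^{-1/2})X_3+D\big).
\end{equation}

\emph{Conclusion.} For large $c$, \eqref{X2} and \eqref{X3} give $X_2\le C((h+c^{-1})X_1+D)$ and $X_3\le C(X_1+D)$. Inserting this into \eqref{X1} yields $X_1\le C(h+c^{-1/2})X_1+CD$. We choose $h$ small and then $c_0$ large, and obtain $X_1+X_2+X_3\le CD$. As $s(t)=1$ and $\delta u=\delta\lambda|_\Gamma/\alpha$ has a representative that is continuous on $I$, this bounds the last two terms on the left of \eqref{main}. For the first term we apply \eqref{contr}. If $t\le t_1+1$, we start from $t_1$. Otherwise we average over starting times in $[t-1,t]$.
\end{proof}

\begin{rmrk}
The coefficient $b_2\,c\Delta\tilde\lambda$ in \eqref{dl} is neither small nor of one sign. Up to a small error, however, it has mean zero, and only means are coupled at leading order. This takes the place of the assumption $L_{xx}\ge0$.
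\end{rmrk}

The first consequence concerns MPC, where only an initial part of the control is implemented.

\begin{crllr}\label{cor:mpc}
Let $R,\gamma,\mu,h$ and $c\ge c_0$ be as in Theorem~\ref{thm:main}. Consider $(R,\gamma)$-admissible data with $\|x_0^\perp\|_\infty\le h$ and $m\ge\gamma$ on $[0,T]$. Then the global minimizer $u$ is unique. Let $\tilde u$ be a global minimizer for other $(R,\gamma)$-admissible data with the same initial state. If $\tilde x_d=x_d$, $\tilde d=d$ and $\tilde m\ge\gamma$ on $[0,t_2]$, where $t_2\le\min\{T,\tilde T\}$, then
\[
\|\tilde u(t)-u(t)\|_\Gamma\le Ce^{-\mu(t_2-t)}\qquad\text{for a.e.\ }t\in[0,t_2].
\]
\end{crllr}
\begin{proof}
Apply Theorem~\ref{thm:main} with $t_1=0$. For uniqueness take identical data and $t_2=T$.
\end{proof}

By Lemma~\ref{lem:adm}, the condition on $m$ holds if $d=0$ and $[x_0],[x_d]\ge\gamma$. By Theorem~\ref{thm:loc}, the condition on $x_0^\perp$ holds for every state that an optimal trajectory with admissible data reaches after time $\gamma$. The turnpike result needs neither of these conditions on $x_0$.

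\begin{crllr}\label{cor:tp}
Let $R,\gamma_0>0$ and $0<\mu<\mu_0$. There are $c_0,T_0,C>0$ such that the following holds for $c\ge c_0$. Let $d=0$ and let $x_d\colon\mathbb R\times\Omega\to[-R,R]$ satisfy $[x_d]\ge\gamma_0$. Then there is a solution $(\bar x,\bar u)$ of the state equation on $\mathbb R$ such that, for $T\ge T_0$ and $|x_0|\le R$, every global minimizer satisfies
\begin{equation}\label{tp}
\|x(t)-\bar x(t)\|_1+\|u(t)-\bar u(t)\|_\Gamma\le C\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\qquad\text{for a.e.\ }t\in[0,T].
\end{equation}
If $x_d$ is periodic in time, then so is $(\bar x,\bar u)$, with the same period. If $x_d$ is static, then $(\bar x,\bar u)$ is an optimal steady state.
\end{crllr}
\begin{proof}
Let $(\tilde x,\tilde u)$ be a minimizer on an interval containing $[0,T]$, with initial state bounded by $R$. By Lemma~\ref{lem:adm} and Theorem~\ref{thm:loc}, $|\tilde x(0)|\le R'$ for some $R'\ge R$ that is independent of the interval. The part of $(\tilde x,\tilde u)$ after time $0$ is a minimizer with initial state $\tilde x(0)$. We apply Lemma~\ref{lem:adm} with $R'$ and Theorem~\ref{thm:main} on $[t_0,T]$. On $[0,t_0]$ both pairs are bounded. This proves \eqref{tp} with $(\tilde x,\tilde u)$ in place of $(\bar x,\bar u)$, and the same holds on shifted intervals.

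Hence minimizers on $[-j,j]$ with initial state zero form a Cauchy sequence as $j\to\infty$, locally uniformly in time. The limit $(\bar x,\bar u)$ is bounded, solves the state equation by \eqref{contr}, and satisfies \eqref{tp} on every interval of length at least $T_0$. Therefore it is invariant under every time shift that leaves $x_d$ invariant.

Let $x_d$ be static and let $(y,v)$ be any steady state, so that $\int_\Gamma v=0$. Starting from $x_0=0$, apply the control $v+[y]|\Omega|/|\Gamma|$ on $(0,1)$ and $v$ afterwards. The resulting state $\hat x$ has mean $[y]$ for $t\ge1$, and \eqref{secant}, \eqref{hminus} give $\int_1^\infty\|\hat x-y\|_{p+2}^{p+2}\,dt<\infty$. So its average cost tends to the steady cost of $(y,v)$. By \eqref{tp} and boundedness, the optimal average cost tends to the steady cost of $(\bar x,\bar u)$, which is therefore minimal.
\end{proof}

\begin{rmrk}[Large references]
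The substitution $(x,u,x_d,d)\to A(x,u,x_d,d)$ multiplies the cost by $A^2$ and replaces $c$ by $cA^p$. Fix any $c>0$, $\kappa_0\ge0$ and a bounded reference $x_d$ with $[x_d]\ge\gamma_0$. Then, for all sufficiently large $A$, estimate \eqref{tp} holds with constant $CA$ for the reference $Ax_d$ and all $|x_0|\le AR$. Negative means are covered by the symmetry $x\to-x$.
\end{rmrk}

\begin{rmrk}[Optimality of the rate]\label{rem:rate}
Let $x_d$ be static and $x_0=0$. By Theorem~\ref{thm:loc}, as $c\to\infty$ we have $\bar x\to[x_d]$ uniformly and
\[
[\bar x-x(t)]\to[x_d]\,\frac{\cosh\mu_0(T-t)}{\cosh\mu_0T}.
\]
Taking $T=2t$ large shows that \eqref{tp} cannot hold with a rate $\mu>\mu_0$ and a constant independent of $c$.
\end{rmrk}

\section{Examples}\label{sec:ex}
\subsection{Boundary control on a rectangle}
The quasilinear experiment of \cite{GSS21} has $\Omega=(0,3)\times(0,1)$, $\Gamma=\partial\Omega$, $p=2$, $\kappa_0=0.1$ and $x_0=0$. The references are a static and a moving nonnegative bump, and their means have a positive lower bound. Thus Corollary~\ref{cor:tp} applies for all sufficiently large $c$, with $\mu_0=\sqrt{8/(3\alpha)}$. We make no claim about the particular values of $c$ used in those computations.

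For the static reference, the steady adjoint equation $\kappa(\bar x)\Delta\bar\lambda=\bar x-x_d$ and Remark~\ref{rem:rate} give
\[
L_{xx}=1-\kappa'(\bar x)\Delta\bar\lambda\ \longrightarrow\ 1+2\,\frac{x_d-[x_d]}{[x_d]}\qquad(c\to\infty).
\]
The limit equals $-1$ outside the support of the bump, so the positivity assumption of \cite{GSS21} is violated.

\subsection{A rod with a reference of mean zero}
Let $\Omega=(0,1)$, $\Gamma=\{1\}$, $d=0$ and $x_0=0$. The steady states are exactly the constants, with $u=0$. We show that for references with mean zero a fast oscillation is better than all of them. The second-order expansion below is in the spirit of the frequency test of periodic control \cite{BFG}.

\begin{thrm}\label{thm:rod}
Fix $\kappa_0\ge0$ and a static reference $0\ne x_d\in L_\infty(0,1)$ with $[x_d]=0$. There are $\theta,c_0>0$, where $c_0$ also depends on $\kappa_0$, such that for $c\ge c_0$
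\begin{equation}\label{rod}
\limsup_{T\to\infty}\frac1T\min J\le\frac12\|x_d\|^2-\theta c^{-2/(2p+1)} .
\end{equation}
Consequently, $\liminf_{T\to\infty}\frac1T\int_0^T\|x_T-\bar y\|_1\,dt>0$ for every steady state $\bar y$ and every family of optimal states $x_T$.
\end{thrm}
\begin{proof}
For $\vartheta>0$, the function $y_1(\sigma,\omega)=\operatorname{Re}\big(e^{2i\vartheta^2\sigma}\cosh((1+i)\vartheta\omega)\big)$ solves $y_1'=\Delta y_1+Bv_1$ with $v_1=\partial_\omega y_1(\cdot,1)$. We have $y_1^2=H_0+\operatorname{Re}(e^{4i\vartheta^2\sigma}H_2)$ with a smooth function $H_2$ and
\[
H_0(\omega)=\frac14(\cosh2\vartheta\omega+\cos2\vartheta\omega)=\frac12\sum_{j\ge0}\frac{(2\vartheta\omega)^{4j}}{(4j)!}.
\]
Polynomials in $\omega^4$ are dense in $C([0,1])$. So we can fix $\vartheta$ with $\langle x_d,H_0\rangle\ne0$.

Let $W$ solve the Neumann problem $4i\vartheta^2(W-\frac p2H_2)=\Delta W$ and set
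\[
y_2=-\tfrac p2H_0+\operatorname{Re}\big(e^{4i\vartheta^2\sigma}(W-\tfrac p2H_2)\big).
\]
Then $y_2$ is bounded and $y_2'=\Delta(y_2+\frac p2y_1^2)$. We write $\varphi_k$ to show the dependence of $\varphi$ on $k$. For small $\varepsilon>0$, the periodic function $\hat y=1+\varepsilon y_1+\varepsilon^2y_2\ge\frac12$ satisfies, by Taylor's formula,
\[
\hat y'=\Delta(\varphi_k(\hat y)+F)+\varepsilon Bv_1,\qquad|F|\le C(\varepsilon^3+k).
\]
The time average of $\langle x_d,\hat y\rangle$ is $-\frac p2\varepsilon^2\langle x_d,H_0\rangle$.

Let $y$ solve $y'=\Delta\varphi_k(y)+Bv$ with $y(0)=0$ and $v=\varepsilon v_1+[\hat y(0)]\chi_{(0,1)}$. For $\sigma\ge1$ we have $[y]=[\hat y]$, and \eqref{secant}, \eqref{hminus} give
\[
\tfrac d{d\sigma}|y-\hat y|_*^2+\beta2^{-p}\|y-\hat y\|^2\le C(\varepsilon^3+k)^2 .
\]
We fix $\varepsilon$ small and, if necessary, replace $(y,v)$ by $(-y,-v)$. Then there is $\theta_1>0$ such that, for all $k\le\varepsilon^3$, the long-time averages of $\langle x_d,y\rangle$ are at least $\theta_1$. The long-time averages of $\|y\|^2$ and $v^2$ are at most $C$.

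For $A>0$ and $k=\kappa_0/(cA^p)$, the pair $x(t)=Ay(cA^pt)$, $u(t)=cA^{p+1}v(cA^pt)$ solves \eqref{state}. If $k\le\varepsilon^3$, its long-time average cost is at most
\[
\tfrac12\|x_d\|^2-\theta_1A+C(A^2+c^2A^{2p+2}).
\]
We choose $A=\eta c^{-2/(2p+1)}$ with $\eta>0$ small and independent of $c$. Then $k=\kappa_0\eta^{-p}c^{-1/(2p+1)}\le\varepsilon^3$ for large $c$, and \eqref{rod} follows.

Finally, $\langle x_d,\bar y\rangle=0$ for every steady state $\bar y$. Hence $J\ge\frac T2\|x_d\|^2-\|x_d\|_\infty\int_0^T\|x-\bar y\|_1\,dt$, which together with \eqref{rod} proves the last assertion.
\end{proof}

Combined with Corollary~\ref{cor:tp}, this settles the case of large $c$ for the rod. A static reference $x_d\ne0$ has a steady-state turnpike for all large $c$ if and only if $[x_d]\ne0$.

\section{Conclusion and outlook}
For a class of quasilinear and possibly degenerate heat equations with boundary control, we have shown that a large nonlinearity leads to exponential sensitivity and turnpike estimates for all global minimizers, provided the mean temperature stays away from zero. The decisive step was the localization by truncation, which uses neither an optimality system nor a linearization.

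Several questions remain open. First, we have not computed the threshold $c_0$, and the results say nothing about intermediate values of $c$. Second, Theorem~\ref{thm:main} allows the mean temperature to cross zero before $t_1$ and after $t_2$, but we have not proved uniqueness or Lipschitz dependence across such a crossing. In particular, for $x_0=0$ we obtain the turnpike estimate but not uniqueness of the initial arc. Finally, the explicit rate $\mu_0$ suggests a choice of grading for the exponential time grids of \cite{GSS21}. A closed-loop error analysis for such grids would require discrete versions of Theorems~\ref{thm:loc} and~\ref{thm:main}.

\begin{thebibliography}{99}
\bibitem{AR81} N.~D. Alikakos and R. Rostamian. Large time behavior of solutions of Neumann boundary value problem for the porous medium equation. \emph{Indiana Univ. Math. J.} 30, 1981.
\bibitem{AL83} H.~W. Alt and S. Luckhaus. Quasilinear elliptic-parabolic differential equations. \emph{Math. Z.} 183, 1983.
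\bibitem{BFG} S. Bittanti, G. Fronza, and G. Guardabassi. Periodic control: a frequency domain approach. \emph{IEEE Trans. Automat. Control} 18, 1973.
\bibitem{BN18} L. Bonifacius and I. Neitzel. Second order optimality conditions for optimal control of quasilinear parabolic equations. \emph{Math. Control Relat. Fields} 8, 2018.
\bibitem{Brezis} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{CC18} E. Casas and K. Chrysafinos. Analysis and optimal control of some quasilinear parabolic equations. \emph{Math. Control Relat. Fields} 8, 2018.
\bibitem{CW23} E. Casas and D. Wachsmuth. A note on existence of solutions to control problems of semilinear partial differential equations. \emph{SIAM J. Control Optim.} 61, 2023.
\bibitem{CHS78} E. Conway, D. Hoff, and J. Smoller. Large time behavior of solutions of systems of nonlinear reaction-diffusion equations. \emph{SIAM J. Appl. Math.} 35, 1978.
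\bibitem{EGPZ} C. Esteve-Yag\"ue, B. Geshkovski, D. Pighin, and E. Zuazua. Turnpike in Lipschitz-nonlinear optimal control. \emph{Nonlinearity} 35, 2022.
\bibitem{GSS19} L. Gr\"une, M. Schaller, and A. Schiela. Sensitivity analysis of optimal control for a class of parabolic PDEs motivated by model predictive control. \emph{SIAM J. Control Optim.} 57, 2019.
\bibitem{GSS20} L. Gr\"une, M. Schaller, and A. Schiela. Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. \emph{J. Differential Equations} 268, 2020.
\bibitem{GSS21} L. Gr\"une, M. Schaller, and A. Schiela. Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs. \emph{ESAIM Control Optim. Calc. Var.} 27, 2021. arXiv:2008.13001.
\bibitem{GSS22} L. Gr\"une, M. Schaller, and A. Schiela. Efficient model predictive control for parabolic PDEs with goal oriented error estimation. \emph{SIAM J. Sci. Comput.} 44, 2022.
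\bibitem{HZ} M. Hern\'andez and E. Zuazua. Uniform turnpike property and singular limits. arXiv:2308.15257.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
\bibitem{Lamberton} D. Lamberton. \'Equations d'\'evolution lin\'eaires associ\'ees \`a des semi-groupes de contractions dans les espaces $L^p$. \emph{J. Funct. Anal.} 72, 1987.
\bibitem{NA20} S. Na and M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{Nash} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.} 80, 1958.
\bibitem{Pighin} D. Pighin. The turnpike property in semilinear control. \emph{ESAIM Control Optim. Calc. Var.} 27, 2021.
\bibitem{PZ13} A. Porretta and E. Zuazua. Long time versus steady state optimal control. \emph{SIAM J. Control Optim.} 51, 2013.
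\bibitem{PZ16} A. Porretta and E. Zuazua. Remarks on long time versus steady state optimal control. In \emph{Mathematical Paradigms of Climate Science}. Springer, 2016.
\bibitem{SZ21} S. Shin and V.~M. Zavala. Controllability and observability imply exponential decay of sensitivity in dynamic optimization. arXiv:2101.06350.
\bibitem{TZZ26} E. Tr\'elat, X. Zeng, and C. Zhang. Global exponential turnpike properties for optimal control of the viscous Burgers equation. arXiv:2607.28042.
\bibitem{TZZ18} E. Tr\'elat, C. Zhang, and E. Zuazua. Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces. \emph{SIAM J. Control Optim.} 56, 2018.
\bibitem{survey} E. Tr\'elat and E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342.
\bibitem{Vazquez} J.~L. V\'azquez. \emph{The Porous Medium Equation: Mathematical Theory}. Oxford University Press, 2007.
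\end{thebibliography}
\end{document}
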